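# HOW MANY VISITS DOES A FUNCTIONAL INDEX MODEL NEED? IDENTIFIABILITY AND MINIMAX ESTIMATION WITH UNKNOWN LINK AND ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohort studies often record a trajectory at too few visits to recover its scores. We show that a single-index regression on the trajectory can still be learned when the visit times are random and uninformative and the response error is additive and independent. The measurement errors are centered and conditionally independent. The trajectories need not be Gaussian or satisfy a linearity condition.

Consider an increasing link, an index coefficient in a known finite dictionary, and an index density bounded below on a bounded interval. Assume $\gamma\ge3$ derivatives, together with moment and rank conditions. We construct an estimator that uses two visits per subject and no knowledge of the error distribution. It recovers the index, and the link on an interior interval up to a constant, at the rate $(\log n/n)^{\gamma/(2\gamma+2b+1)}$ for ordinary smooth response errors of order $b\ge1$. Its rate is $(\log\log n/\log n)^\gamma$ for all errors with a bounded first moment. Both rates are minimax for the link. Under Gaussian measurement errors, the lower bounds hold for known gamma and normal response errors, respectively, and for any fixed number of visits.

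For links that take each value at most $m$ times, and unrestricted index coefficients, $2m$ visits identify the regression function up to a constant, whereas $2m-1$ do not. Identification needs a moment condition and any one of three further conditions: a regular minimum, light tails with a generic nonvanishing property, or an error family ordered by convolution. No finite number of visits identifies all additive two-index models.

*Keywords and phrases:* Sparse functional data, single-index model, blind deconvolution, unknown error density, minimax rate.

## 1. Introduction.

Birth cohorts are used to relate growth in childhood to adult outcomes such as cholesterol and body mass index. For the Avon Longitudinal Study of Parents and Children, Wen et al. (2025) proposed a functional factor regression model (FFRM). It extracts scores from many longitudinal measurements and enters them in a low-rank additive index model, with unknown component functions and an unknown error density. Their score extraction requires at least as many visits per subject as spline basis functions, a number that grows with the sample size. Yet they report about four observations per subject in one of their analyses.

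Additional subjects do not reveal an individual's scores. Measuring more variables at the same visits reduces noise, but leaves the rest of the trajectory unobserved. The underlying question is therefore whether a nonlinear regression on the trajectory can be learned when the number of visits stays fixed.

For linear regression, products of measurements from distinct visits estimate the required covariances (Yao et al., 2005), and Yan and Yao (2026) obtained minimax rates from sparse to dense designs. Index models with an unknown link were studied by Chen et al. (2011) for complete curves. Radchenko et al. (2015) treated sparse curves as an errors-in-variables problem. Inverse regression (Li, 1991) estimates index directions from sparse data under a linearity condition on the predictor (Jiang et al., 2014; Yao et al., 2015).

General measurement error theory does not settle the question. The error in an estimated index depends on the unobserved trajectory, so its distribution varies with the index in an unknown way. Nonparametric results require an independent measurement error (Fan and Truong, 1993; Schennach, 2004; Schennach and Hu, 2013; Gassiat et al., 2022) or injective measurement operators (Hu and Schennach, 2008).

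We use the independence of the response error instead. It turns the observable moments into convolutions with one common, unknown distribution. For a monotone link, the matrix of second moments before convolution is positive semidefinite and singular. We prove that, under the conditions of Section 3, these two properties remove the unknown convolution in a Lipschitz-stable way (Theorem 3). This gives a two-visit estimator attaining the rates that are optimal for known gamma or normal errors (Theorems 4 and 5). The rate depends on the smoothness of the *response* error. It is polynomial for gamma or Laplace response errors even when the measurement errors are Gaussian.

We also find the exact number of visits needed for identification. Under any one of three conditions, it is $2m$ for an $m$-to-one link, whatever the number of scores (Theorems 1 and 2). For additive models with two indices, no finite number works in general. Rank one, which was selected in both main data analyses of Wen et al. (2025), thus differs qualitatively from higher ranks.

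Several ingredients are known. Cross-convolution and the absence of common zeros are used in multichannel blind deconvolution (Xu et al., 1995). Gassiat et al. (2022) use a related contrast and Hadamard factorization. The use of $2m$ moments to detect $m$ atoms, also with an unknown normal variance, is classical (Lindsay, 1989). Our extrapolation of Fourier transforms follows Meister (2007), and moment matching is a standard device for lower bounds. The main additional step is the stability inequality with both the index and the error distribution unknown.

Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 state the results on identifiability and convergence rates, and Section 6 discusses their limits. All lemmas and proofs are in the Supplementary Material below.

## 2. Model.

Each subject has a latent square-integrable trajectory $\mathbf X^*(t)\in\mathbb R^p$, $t\in[0,1]$. We observe a response $Y$, visit times $t_1,\dots,t_N$, and
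$$\mathbf X(t_l)=\mathbf X^*(t_l)+\mathbf u_l,\qquad l=1,\dots,N. \tag{1}$$
In the FFRM, $\mathbf X^*$ is the common component of a factor model, but we do not need that structure. The response follows
$$Y=S+\varepsilon,\qquad S=\psi(U),\qquad U=\langle\boldsymbol\alpha,\mathbf X^*\rangle=\int_0^1\boldsymbol\alpha(t)^{\mathrm T}\mathbf X^*(t)\,dt, \tag{2}$$
where $\boldsymbol\alpha\in L^2$. The data are $n$ independent copies, and we assume the following throughout.

**(A)** Given $\mathbf X^*$, the pairs $(t_l,\mathbf u_l)$ are independent and identically distributed. The times have a known density $\pi$ that is bounded away from zero and does not depend on $\mathbf X^*$, and $E(\mathbf u_l\mid\mathbf X^*,t_l)=0$. The error $\varepsilon$ is independent of $\mathbf X^*$ and all the pairs.

The unknowns are $\boldsymbol\alpha$, $\psi$, the law $f$ of $\varepsilon$, the law of $\mathbf X^*$, and the conditional law of the measurement errors. Since $f$ is not centered, $\psi$ can be determined only up to an additive constant.

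For $\boldsymbol\beta\in L^2$, the variables $W_l(\boldsymbol\beta)=\boldsymbol\beta(t_l)^{\mathrm T}\mathbf X(t_l)/\pi(t_l)$ are conditionally independent with conditional mean $\langle\boldsymbol\beta,\mathbf X^*\rangle$. Whenever the moments exist, it follows that for $0\le j\le N$,
$$E\{W_1(\boldsymbol\beta)\cdots W_j(\boldsymbol\beta);\,Y\in\cdot\}=\mu_j^{\boldsymbol\beta}*f,\qquad \mu_j^{\boldsymbol\beta}=E\{\langle\boldsymbol\beta,\mathbf X^*\rangle^j;\,S\in\cdot\}. \tag{3}$$
We write $\nu=\mu_0^{\boldsymbol\beta}$ for the law of $S$. A measure and its density share the same symbol.

## 3. Estimation Procedure.

### 3.1. The moment matrix.

For estimation, suppose that $N\ge2$ and $\boldsymbol\alpha(t)=\sum_{k=1}^K\alpha_k\boldsymbol\phi_k(t)$. Here $K$ is fixed, and the $\boldsymbol\phi_k$ are known, bounded and orthonormal. The trajectory may still be infinite-dimensional. Put $\zeta_k=\langle\boldsymbol\phi_k,\mathbf X^*\rangle$, so that $U=\alpha^{\mathrm T}\zeta$, and put $W_l=\{W_l(\boldsymbol\phi_k)\}_{k\le K}$. Define
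$$T=\binom1{W_1}\binom1{W_2}^{\mathrm T},\qquad M(s)=\nu(s)\,E\left\{\binom1\zeta\binom1\zeta^{\mathrm T}\,\Big|\,S=s\right\}.$$
Rows and columns are numbered from zero, so $M_{00}=\nu$.

Fix an integer $\gamma\ge3$, a constant $C_0\ge1$, and a compact interval $J$ of positive length. Let $\Theta$ be the set of triples $\theta=(\alpha,\psi,M)$ arising from models that satisfy two conditions.

**(C1)** $\|\alpha\|=1$, the link is increasing, and $S$ has a density with support $[0,L]$, where $L\le C_0$. On this interval, $g=\psi^{-1}$ and the entries of $M$ have $C^\gamma$ norms at most $C_0$, and $\nu,g'\ge1/C_0$.

**(C2)** The $1/C_0$-neighborhood of $J$ lies in $g([0,L])$. The eigenvalues of $\Sigma_J=\int_J\operatorname{cov}(\zeta\mid U=u)\,du$ on $\alpha^\perp$ are at least $1/C_0$.

Starting the support at zero only moves the intercept into $\varepsilon$. The endpoints of the support of $U$ are unknown.

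### 3.2. A criterion free of the error distribution.

As in (3), the matrix-valued measure $\widehat H=n^{-1}\sum_{i=1}^nT_i\delta_{Y_i}$ has expectation $H=M*f$. For any candidate $\tilde\theta\in\Theta$,
$$\tilde M*H_{00}-H*\tilde\nu=f*\Delta,\qquad \Delta=\tilde M*\nu-M*\tilde\nu. \tag{4}$$
This vanishes at the true parameter, whatever $f$ is.

Let $\mathcal K$ be a real kernel whose Fourier transform is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Write $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$, and let $\mathcal H$ be the set of powers of two in $[n^{-1/4},1]$. Define
$$\mathcal C_n(\tilde\theta)=\max_{h\in\mathcal H}h^{1/2}\big\|(\mathcal K_h)'*(\tilde M*\widehat H_{00}-\widehat H*\tilde\nu)\big\|_\infty. \tag{5}$$
The estimator $\widehat\theta$ minimizes (5) over $\Theta$ to within $1/n$. The criterion is continuous in $\tilde M\in L^1$, so a measurable choice can be made from a countable dense subset. No bandwidth is selected and no error density is fitted.

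## 4. Identifiability.

In this section $\boldsymbol\alpha\in L^2$ is unrestricted, and (C1) and (C2) are not imposed. Let $\mathcal U$ be the support of $U$. The link is *$m$-to-one* if it is Borel and takes each value at most $m$ times on $\mathcal U$. We consider three alternative conditions.

**(I1) Regular minimum.** The link is continuous on $\mathcal U$ and attains its minimum there. It stays bounded away from that minimum outside every neighborhood of the set of minimizers. For one common $a>0$, each minimizer $u_0$ is of one of two types:

* Near $u_0$, $U$ lies on one side of $u_0$ and has density $|u-u_0|^{a-1}$ times a positive smooth function. The link is smooth up to $u_0$, with $\psi'(u_0)\ne0$.
* Near $u_0$, $U$ has a positive smooth density and $\psi$ is smooth, with $\psi''(u_0)>0$. In this case $a=1/2$.

**(I2) Light tails and no common zero.** $Ee^{\lambda S^2}<\infty$ for some $\lambda>0$, and the functions $z\mapsto E(U^je^{zS})$, $0\le j\le2m$, have no common complex zero.

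**(I3) Ordered errors.** The law $f$ belongs to a given family with nonvanishing characteristic functions. Of any two members, one is the convolution of the other with a probability law.

Conditions (I1) and (I2) place no restriction on $f$. Condition (I1) covers a Gaussian index with a smooth, strongly convex link. It also covers scores uniform on a ball or box with a smooth link of positive derivative. Condition (I3) covers normal errors, or Laplace errors, of unknown location and scale.

**Theorem 1.** *Consider two models satisfying (1), (2) and (A), with $m$-to-one links and $E[\{E(\|\mathbf X(t_1)\|^2\mid\mathbf X^*)\}^{2m}]<\infty$. Suppose that both satisfy (I1), both satisfy (I2), or both satisfy (I3). If $N\ge2m$ and the observations have the same law, then there is a constant $c$ such that*
$$\tilde\psi(\langle\tilde{\boldsymbol\alpha},\mathbf X^*\rangle)=\psi(\langle\boldsymbol\alpha,\mathbf X^*\rangle)+c\quad\text{almost surely},\qquad \tilde\varepsilon+c\overset d=\varepsilon .$$

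**Theorem 2.** *The following hold even with no measurement error and a known normal response error.*

*(a) For every $m\ge1$, the conclusion of Theorem 1 fails at $N=2m-1$ for a pair of $m$-to-one models with bounded trajectories that satisfy all of (I1)–(I3).*

*(b) For every $N$, there are two models $Y=\psi_1(\langle\boldsymbol\alpha_1,\mathbf X^*\rangle)+\psi_2(\langle\boldsymbol\alpha_2,\mathbf X^*\rangle)+\varepsilon$ that give the same law to the observations, although their regression functions differ by a nonconstant function. They have the same trajectory law, the same indices, and strictly increasing analytic links.*

*Remark 1.* Suppose that scalar factors $\mathbf F$ are observed, that (A) holds given $\mathbf F$, and that $\varepsilon$ is independent of $\mathbf F$. An FFRM with proportional functional coefficients has regression function $\sum_j\psi_j(c_jU+\boldsymbol\beta_j^{\mathrm T}\mathbf F)$. Theorem 1 applies conditionally whenever its assumptions hold for almost every value of $\mathbf F$. The constant $c$ is common to all these values because the error laws are.

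*Remark 2.* The nonvanishing property in (I2) is generic. Fix $\psi$ and a law of $U$ that meets the tail and moment conditions and has at least three support points. Among weights $w(U)$ bounded away from zero and infinity, those that produce a common zero form a meager set in $L^\infty$. See Section S3.2.

## 5. Theoretical Properties.

We return to the setting of Section 3 and use the losses
$$d_J(\tilde\psi,\psi)=\inf_c\sup_{u\in J}|\tilde\psi(u)-\psi(u)-c|,\qquad d(\tilde\theta,\theta)=\|\tilde\alpha-\alpha\|+d_J(\tilde\psi,\psi).$$

**Theorem 3 (Stability).** *For $\theta,\tilde\theta\in\Theta$, let $D=\Delta'$ with $\Delta$ as in (4). Put $d_0=1/(2C_0^2)$ and $L_*=\min(L,\tilde L)-d_0$. There is a constant $C$, depending only on $\gamma,C_0,K,J$, such that*
$$d(\tilde\theta,\theta)\le C\sup_{0\le s\le L_*}\|D(s)\|.$$

The rates use the following conditions, where $\mathcal F$ denotes the Fourier transform.

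**(C3)** $E|\varepsilon|\le C_0$ and $E(\|T\|^4\mid S)\le C_0$.

**(C4)** For some $b\ge1$, after a translation of $f$, we have $|(1/\mathcal Ff)^{(j)}(\omega)|\le C_0(1+|\omega|)^{b-j}$ for $j=0,1$ and all $\omega$.

Gamma errors of shape $b$ satisfy (C4), as do Laplace errors with $b=2$. Set
$$r_{n,b}=\Big(\frac{\log n}n\Big)^{\gamma/(2\gamma+2b+1)},\qquad r_{n,\infty}=\Big(\frac{\log\log n}{\log n}\Big)^\gamma .$$

**Theorem 4 (Upper bounds).** *For a sufficiently large constant $C$, the estimator defined by (5) satisfies:*

*(a) $P\{d(\widehat\theta,\theta)>Cr_{n,\infty}\}\to0$ uniformly over models satisfying (A) and (C1)–(C3);*

*(b) for each fixed $b\ge1$, $P\{d(\widehat\theta,\theta)>Cr_{n,b}\}\to0$ uniformly over models that also satisfy (C4).*

For the lower bounds, let $\mathbf B$ be the $Np\times K$ matrix with blocks $\boldsymbol\phi_k(t_l)$.

**Theorem 5 (Lower bounds).** *Fix any $N\ge2$, and let the measurement errors be independent $N(0,\sigma^2\mathbf I_p)$. Suppose that $\sigma>0$, or that some unit vector $\alpha_0$ has a projection of length at most $c_*<1$ on the row space of $\mathbf B$ almost surely. Let $C_0$ be large enough. If $f$ is known to be the gamma law with shape $b\ge1$ and unit scale, then for some $c>0$,*
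$$\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup P\{d_J(\check\psi,\psi)\ge c\,r_{n,b}\}>0.$$
*The infimum is over all estimators, and the supremum is over models with these error laws that satisfy (A) and (C1)–(C3). If $f$ is known to be standard normal, the same holds with $r_{n,\infty}$.*

The projection condition holds with $\alpha_0=K^{-1/2}(1,\dots,1)^{\mathrm T}$ when $K>N$ and the $\boldsymbol\phi_k$ have disjoint supports. In that design, even removing all measurement noise does not improve the rates.

## 6. Discussion.

In a single-index model with independent errors, the number of visits needed for identification is set by the shape of the link. For an increasing link in the class $\Theta$, two visits already give the minimax rates available from any fixed number of noisy visits. With $f$ known, one could regress the measurements on $S$ by the deconvolution method of Fan and Truong (1993). Theorem 3 is what makes this knowledge unnecessary.

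Several questions remain open. We have not proved identification when none of (I1)–(I3) holds. The rates require an increasing link, a finite dictionary and an index density bounded below. They are optimal for the link, and we do not claim optimality for $\alpha$ alone. Finally, (5) is minimized over a nonconvex class, and we give no guarantee on the computational cost.

## SUPPLEMENTARY MATERIAL

## S1. Notations and standard facts.

We write $A\lesssim B$ for $A\le CB$, with $C$ uniform over the class under discussion. Smooth means infinitely differentiable. On $[0,\infty)$, $I^a$ denotes convolution with $t^{a-1}/\Gamma(a)$, with $I=I^1$ and $I^0$ the identity. We use three standard facts.

**(F1)** For nonzero locally finite signed measures on $[0,\infty)$, the left endpoints of the supports add under convolution (Titchmarsh, 1926).

**(F2)** A finite signed measure on $[0,\infty)$ is zero if its Fourier transform vanishes on an interval. This follows from Schwarz reflection.

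**(F3)** If $k$ and $r$ are bounded on $[0,L]$, then $y+k*y=r$ has a unique bounded solution, and $\sup_{[0,s]}|y|\le e^{L\|k\|_\infty}\sup_{[0,s]}|r|$.

## S2. Lemmas.

**Lemma 1.** *Let $S=\psi(U)$, with $\psi$ an $m$-to-one link. If $E(V^j;Z\in\cdot)=E(U^j;S\in\cdot)$ for $0\le j\le2m$, then $V\in\mathcal U$ and $\psi(V)=Z$ almost surely.*

*Proof.* For $\nu$-almost every $s$, the conditional moments given $Z=s$ and $S=s$ agree up to order $2m$. Let $v_s$ be the monic polynomial with simple roots $\mathcal U\cap\psi^{-1}(s)$. Its degree is at most $m$, so $E\{v_s(V)^2\mid Z=s\}=E\{v_s(U)^2\mid S=s\}=0$. ∎

**Lemma 2.** *Let $\nu(t)=t^{a-1}e(t)$ on $(0,s_0]$, where $e$ is smooth on $[0,s_0]$ and $e(0)>0$. There is a linear map $w\mapsto Q[w]$ from smooth to bounded functions on $[0,s_0]$ such that $w\nu=w(0)\nu+Q[w]*\nu$ and*
$$Q[w](x)=aw'(0)+\tfrac12a(a+1)w''(0)x+O\{|w'(0)|x+x^2\}.$$
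*The remainder is uniform over bounded sets in $C^\infty$.*

*Proof.* Take $e(0)=1$. For smooth $F$ with Taylor coefficients $F_0,F_1,F_2$, put
$$r(t)=t^{a-1}\{F(t)-F_0-F_1t-F_2t^2\}/\Gamma(a),\qquad k=\lceil a\rceil.$$
The derivatives of $r$ of order below $k$ vanish at zero, and $r^{(k)}(t)=O(t^{a+2-k})$. Thus $r=I^a(I^{k-a}r^{(k)})$, with $I^{k-a}r^{(k)}(t)=O(t^2)$. Integrating the monomials explicitly gives
$$t^{a-1}F/\Gamma(a)=I^a(F_0\delta_0+RF),\qquad RF(x)=aF_1+a(a+1)F_2x+O(x^2),$$
where $R$ is linear. Define $Q[w]$ as the solution of $Q+Q*Re=R[\{w-w(0)\}e]$. Applying $\Gamma(a)I^a$ gives the identity, and (F3) gives the expansion. ∎

**Lemma 3.** *For $D$ and $L_*$ as in Theorem 3 and $0<h\le1$,*
$$\sup_{[0,L_*]}\|D\|\lesssim\|\mathcal K_h*D\|_\infty+h^\gamma.$$

*Proof.* We work entrywise. The entries of $M$ and $\tilde M$, extended by zero, have bounded variation. Hence $D$ is bounded and supported in $[0,2C_0]$. A convolution of two functions that are $C^\gamma$ on an interval $[0,l]$ is $C^{\gamma+1}$ there. Thus $D$ has bounded $C^\gamma$ norm on $[0,\min(L,\tilde L)]$.

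Fix $x\in[0,L_*]$, and let $P_x$ be the Taylor polynomial of $D$ at $x$ of degree $\gamma-1$. Then $|D(y)-1_{\{y\ge0\}}P_x(y)|\lesssim|y-x|^\gamma$ for almost every real $y$. For $|t|\le1$, therefore,
$$\mathcal K_h*D(x+ht)=\int_{-x/h}^\infty\mathcal K(t-y)P_x(x+hy)\,dy+O(h^\gamma).$$

For $z\in[0,\infty]$, consider the map $P\mapsto\int_{-z}^\infty\mathcal K(\cdot-y)P(y)\,dy$ from polynomials of degree below $\gamma$ to $C[-1,1]$. The image of $P$ extends to an entire function that differs from $\mathcal K*P=P$ by $o(1)$ at $+\infty$. The map is therefore injective. It is continuous in $z$ on the compact set $[0,\infty]$, so its inverses are uniformly bounded. Apply this bound to $P_x(x+h\,\cdot)$, whose constant term is $D(x)$. ∎

**Lemma 4.** *With probability tending to one, uniformly under (A) and (C1)–(C3),*
$$\xi_n:=\max_{h\in\mathcal H}h^{1/2}\|\mathcal K_h*(\widehat H-H)\|_\infty\lesssim(\log n/n)^{1/2}.$$

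*Proof.* Replace $T_i$ by $T_i1\{\|T_i\|\le n^{1/3},|Y_i|\le n^2\}$. This changes the sample with probability $O(n^{-1/3})$, and changes the expectation of $\mathcal K_h*\widehat H$ by $O\{(nh)^{-1}\}$.

The density of $Y$ and $E(\|T\|^2\mid Y)$ are bounded. The truncated summands $T_i\mathcal K_h(y-Y_i)$ thus have variance $O(1/h)$ and size $O(n^{1/3}/h)$. Apply Bernstein's inequality for all $h\in\mathcal H$ on a grid of mesh $n^{-2}$ in $[-2n^2,2n^2]$. With probability tending to one, the deviations are at most a constant times
$$\{\log n/(nh)\}^{1/2}+n^{-2/3}h^{-1}\log n.$$
The first term dominates because $h\ge n^{-1/4}$. The summands have Lipschitz constant $O(n^{5/6})$, which extends the bound to the whole interval. The rapid decay of $\mathcal K$ handles $|y|>2n^2$. ∎

## S3. Proofs of the main results.

### S3.1. Proof of Theorem 1.

By (3), $\mu_j^{\boldsymbol\beta}*f=\tilde\mu_j^{\boldsymbol\beta}*\tilde f$ for every $\boldsymbol\beta$ and $j\le2m$. Characteristic functions do not vanish near zero, so in a neighborhood of zero
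$$\mathcal F\mu_j^{\boldsymbol\beta}\,\mathcal F\tilde\nu=\mathcal F\tilde\mu_j^{\boldsymbol\beta}\,\mathcal F\nu. \tag{6}$$
We show in each case, possibly after exchanging the models, that for some probability law $\Lambda$,
$$\tilde\mu_j^{\boldsymbol\beta}=\mu_j^{\boldsymbol\beta}*\Lambda\quad\text{for all }\boldsymbol\beta\text{ and }j\le2m. \tag{7}$$

To see that this suffices, take $Z\sim\Lambda$ independent of $\mathbf X^*$. Lemma 1 gives $\tilde\psi(\langle\tilde{\boldsymbol\alpha},\mathbf X^*\rangle)=S+Z$. Thus $Z$ is a function of $\mathbf X^*$ and is independent of it, so it equals a constant $c$. Relation (7) is then symmetric in the two models, and the first conclusion follows. Under (I1) or (I2), $\mathcal F\nu$ vanishes on no interval, so $\nu*f=\nu*\delta_c*\tilde f$ gives $f=\delta_c*\tilde f$. Under (I3), this equality follows from the choice of $\Lambda$ below.

*Case (I3).* We may assume that $f=\tilde f*\Lambda$. Dividing by $\mathcal F\tilde f$ gives (7).

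*Case (I2).* By the Cauchy–Schwarz inequality, all transforms in (6) are entire of order at most two, so (6) holds on $\mathbb C$. Taking $\boldsymbol\beta=\boldsymbol\alpha$ shows that $Ee^{z\tilde S}/Ee^{zS}$ has no poles. Taking $\boldsymbol\beta=\tilde{\boldsymbol\alpha}$ shows that it has no zeros. By Hadamard's factorization theorem it equals $\exp(c_1z+c_2z^2)$, with real coefficients. We may assume that $c_2\ge0$, and then (7) holds with $\Lambda=N(c_1,2c_2)$.

*Case (I1).* Shift both links to have minimum zero. By (6) and (F2),
$$\mu_j^{\boldsymbol\beta}*\tilde\nu=\tilde\mu_j^{\boldsymbol\beta}*\nu. \tag{8}$$
By (F1), it suffices to prove that $\tilde\nu=\nu$. Below, $\mu_j$ and $\tilde\mu_j$ are both taken in the direction $\boldsymbol\alpha$. When the models are exchanged, the direction becomes $\tilde{\boldsymbol\alpha}$.

*Step 1: structure near the minimum.* For small $s_0$, we have $\mu_j(s)=s^{a-1}e_j(s)$ on $(0,s_0]$, with $e_j$ smooth on $[0,s_0]$ and $e_0>0$. The coefficients of the monic polynomial $v_s$ with roots $\mathcal U\cap\psi^{-1}(s)$ also extend smoothly to $s=0$. At a one-sided minimizer these statements follow from the inverse function theorem. At a two-sided minimizer, choose a smooth coordinate $z$ with $\psi=z^2$. The two branches then contribute smooth even functions of $z$, and these are smooth functions of $z^2$ (Whitney, 1943).

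The function $k(s,t)=E\{v_s(U)^2\mid S=t\}$ is therefore smooth and nonnegative, and it vanishes on the diagonal. Hence $k(s,t)=(s-t)^2k_1(s,t)$ with $k_1$ smooth. The limiting polynomial satisfies $|v_0(u)|\asymp\psi(u)$ near every minimizer, so $c_0=k_1(0,0)>0$. Lemma 2 gives
$$k(s,0)=c_0s^2+O(s^3),\qquad Q[k(s,\cdot)](x)=c_0\{-2as+a(a+1)x\}+O(s^2+x^2). \tag{9}$$

Put $m_j=e_j(0)/e_0(0)$ and $Q_j=Q[e_j/e_0]$, extended by zero. The $m_j$ are the moments of a probability law on the minimizers. For a constant $\lambda$, let $\eta=\tilde\nu-\lambda\nu$ and $\eta_j=\tilde\mu_j-\lambda\mu_j$. By (8),
$$\nu*(\eta_j-m_j\eta-Q_j*\eta)=(\mu_j-m_j\nu-Q_j*\nu)*\eta.$$
The first factor on the right vanishes on $[0,s_0)$. If $\eta$ vanishes on $[0,x_0)$, where $x_0\ge0$, then (F1) gives
$$\eta_j=m_j\eta+Q_j*\eta\quad\text{on }[0,x_0+s_0). \tag{10}$$

*Step 2: the exponents agree.* Take $\lambda=x_0=0$ and fix $r>0$. Under the second model, the conditional mean of $v_{rs}(\langle\boldsymbol\alpha,\tilde{\mathbf X}^*\rangle)^2$ given $\tilde S=s$ is nonnegative. For small $s$, (10) expresses this as
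$$k(rs,0)\tilde\nu(s)+\{Q[k(rs,\cdot)]*\tilde\nu\}(s)\ge0.$$
Insert (9), use $\tilde\nu(s)\sim\tilde e_0(0)s^{\tilde a-1}$, and let $s\to0$. We obtain
$$r^2-\frac{2ar}{\tilde a}+\frac{a(a+1)}{\tilde a(\tilde a+1)}\ge0.$$
The choice $r=a/\tilde a$ gives $\tilde a\ge a$. By symmetry, $\tilde a=a$.

*Step 3: proportionality near zero.* Take $\lambda=\tilde e_0(0)/e_0(0)$, so that near zero $\eta(s)$ is $s^a$ times a smooth function. The conditional mean of $v_s^2$ at level $s$ is zero in the first model and nonnegative in the second. By (10),
$$k(s,0)\eta(s)+\{Q[k(s,\cdot)]*\eta\}(s)\ge0.$$
Dividing by $k_1(s,0)$ and using (9) gives
$$\mathcal L\eta:=s^2\eta-2as\,I\eta+a(a+1)I^2\eta\ge-Cs^2I|\eta|.$$
Exchanging the models replaces $\eta$ by $-\eta/\lambda$ and leaves $\mathcal L$ unchanged. Hence $|\mathcal L\eta|\lesssim s^2I|\eta|$.

The function $G=s^{-a}I^2\eta$ is smooth, with $G(0)=G'(0)=0$ and $\mathcal L\eta=s^{a+2}G''$. Put $B(s)=\sup_{[0,s]}|G''|$. Then $|\eta|=|(s^aG)''|\lesssim s^aB(s)$, and consequently $B(s)\le CsB(s)$. Thus $B$ and $\eta$ vanish near zero.

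*Step 4: continuation.* Suppose that $\eta\ne0$, and let $x_0>0$ be the left endpoint of its support. For $s\ge x_0$, consider
$$\bar v_s(u)=\prod_{u'\in\mathcal U:\ \psi(u')=s}\frac{u-u'}{1+|u'|},\qquad \bar v_s(u)^2=\sum_{j=0}^{2m}c_j(s)u^j,$$
where an empty product equals one. The coefficients $c_j(s)$ are bounded. By continuity of $\psi$, the roots stay away from the minimizers, so $\sum_jc_j(s)m_j$ is bounded away from zero.

Take densities with respect to the sum of $\nu$, $\tilde\nu$ and Lebesgue measure. As in Step 3, $\sum_jc_j(s)\eta_j(s)\ge0$ almost everywhere. Since the $Q_j$ are bounded, (10) yields
$$\eta(ds)\ge-C\,|\eta|([x_0,s])\,ds$$
on an interval $[x_0,x_0+\epsilon]$. Exchanging the models gives the same inequality for $-\eta$. Therefore
$$|\eta|([x_0,x_0+\epsilon])\le C\epsilon\,|\eta|([x_0,x_0+\epsilon]).$$
For small $\epsilon$ this contradicts the definition of $x_0$. Hence $\tilde\nu=\lambda\nu$, and comparing total masses gives $\lambda=1$. ∎

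### S3.2. Proof of Remark 2.

Fix $z_0\in\mathbb C$. As $w$ ranges over real bounded functions, the vectors $\{E(w(U)U^je^{z_0S})\}_{j=0}^2$ span $\mathbb C^3$, because $1,U,U^2$ are linearly independent. Choose $w_1,w_2,w_3$ whose vectors remain independent for $z$ in a closed disc around $z_0$.

For fixed $w$, the three transforms weighted by $w+\sum_kx_kw_k$ vanish at $z$ for exactly one $x=x(z)\in\mathbb C^3$, which is smooth in $z$. The real vectors $x$ obtained in this way form a null set in $\mathbb R^3$. The set of weights with a common zero in the disc is thus closed and nowhere dense. Countably many such discs cover $\mathbb C$. ∎

### S3.3. Proof of Theorem 2.

Take $p=1$, and let the trajectory equal $\xi_k$ on the $k$th interval of a finite partition of $[0,1]$. Each visit reveals one coordinate, and every linear combination of the coordinates is an index.

(a) Let $B$ be uniform on the vectors in $\{\pm1/2\}^{2m}$ with an odd number of positive entries. Independently, let $Z$ be Bernoulli$(1/2)$ and let $\xi_0$ be uniform on $[0,1/2]$. Set $\xi_2=B_2+Z$, and $\xi_k=B_k$ for the other $k\ge1$. Put
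$$U=\sum_{k=0}^{2m}\xi_k,\qquad\psi(u)=(u+m-1)\bmod2.$$
Then $S=\xi_0+Z$. The link is $m$-to-one on $\mathcal U$, and (I1) holds with $a=1$. The variable $U-S$ is independent of $S$, so a common zero in (I2) would be a zero of $Ee^{zS}$ of multiplicity at least three. All zeros of this function are simple, so (I2) holds. Condition (I3) is immediate.

In the second model, reverse the signs of $\xi_1$ and of its index coefficient, leaving $U$ and $Y$ unchanged. Any $2m-1$ coordinates of $B$ are independent and symmetric, and they are independent of $(\xi_0,Z,Y)$. The observations from $2m-1$ visits therefore have the same law in both models.

On the event $\{\xi_2=1/2\}$, the two trajectory laws coincide. There, the two indices differ by $\pm1$ and the regression functions differ by $1-2Z$. Both values occur with positive probability.

(b) Let $\xi_0,\dots,\xi_{N+1}$ be independent and uniform on $[0,1]$. Set
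$$U_1=\sum_{k=1}^{N+1}\xi_k,\qquad U_2=\xi_0-U_1,\qquad\psi_1(u)=u\pm\tfrac1{10}\sin(2\pi u),\qquad\psi_2(u)=u.$$
Then $Y=\xi_0\pm\frac1{10}\sin(2\pi U_1)+\varepsilon$. Given $\xi_0$ and any $N$ other coordinates, $U_1\bmod1$ is uniform. The law of the observations thus does not depend on the sign. ∎

### S3.4. Proof of Theorem 3.

By symmetry, assume that $L\le\tilde L$. Let $\delta>0$ be any upper bound for $\sup_{[0,L_*]}\|D\|$. The loss is bounded on $\Theta$, so we may assume that $\delta$ is small. Multiply $\tilde M$ by $\nu(0)/\tilde\nu(0)$. This changes only constants and gives $\tilde\nu(0)=\nu(0)$. All identities below are on $[0,L_*]$.

*Step 1: convolution quotients.* By (F3), the equation $\nu(0)\kappa+\nu'*\kappa=\tilde\nu'-\nu'$ has a bounded solution. Differentiating the equation shows that $\kappa'$ is also bounded. Define $\tilde\kappa$ by exchanging the models. Then
$$\tilde\nu=\nu+\nu*\kappa,\qquad\nu=\tilde\nu+\tilde\nu*\tilde\kappa,\qquad\kappa+\tilde\kappa+\kappa*\tilde\kappa=0. \tag{11}$$
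The matrix $\mathcal E=\tilde M-M-M*\kappa$ satisfies $\mathcal E*\nu=\Delta$, so $\nu(0)\mathcal E+\nu'*\mathcal E=D$. By (F3) and symmetry,
$$\tilde M=M+M*\kappa+O(\delta),\qquad M=\tilde M+\tilde M*\tilde\kappa+O(\delta). \tag{12}$$
Put $A_j(s)=\int_0^sx^j\kappa(x)\,dx$, define $\tilde A_j$ likewise, and let $B=|A_2|+|\tilde A_2|$. Both $A_j(s)$ and $\tilde A_j(s)$ are $O(s^{j+1})$.

*Step 2: positivity in both models.* For $v=(-g(s),\alpha^{\mathrm T})^{\mathrm T}$, we have $v^{\mathrm T}M(t)v=\nu(t)\{g(t)-g(s)\}^2$. Since $\tilde M(s)$ is positive semidefinite, (12) gives
$$\int_0^sc(s,x)\,dA_2(x)\ge-C\delta,\qquad c(s,x)=\nu(s-x)\Big\{\frac{g(s)-g(s-x)}x\Big\}^2.$$
The function $c$ is bounded away from zero and has a bounded derivative in $x$. Integration by parts, applied to each model, yields
$$\min\{A_2(s),\tilde A_2(s)\}\ge-C\Big(\delta+\int_0^sB\Big). \tag{13}$$

Now multiply the last identity in (11) by $x^2$ and integrate:
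$$A_2(s)+\tilde A_2(s)=-(A_2*\tilde\kappa+\tilde A_2*\kappa)(s)-2\int_0^sx\kappa(x)\tilde A_1(s-x)\,dx.$$
Write $\tilde A_1(s-x)=\tilde A_1(s)-xw(s,x)$, where $w(s,x)=\int_0^1\tilde A_1'(s-tx)\,dt$. The function $w$ has a bounded derivative in $x$, and $w(s,s)=\tilde A_1(s)/s$. After integration by parts, the last integral equals
$$A_1(s)\tilde A_1(s)-s^{-1}\tilde A_1(s)A_2(s)+O\Big(\int_0^sB\Big).$$
This bounds the sum $A_2+\tilde A_2$, and (13) bounds the two negative parts. Therefore
$$B(s)\le C\Big\{\delta+|A_1(s)\tilde A_1(s)|+s^{-1}|\tilde A_1(s)|B(s)+\int_0^sB\Big\}. \tag{14}$$

*Step 3: the nonlinear terms.* Put $\rho=\delta^{1/3}$. Suppose that $|A_1|,|\tilde A_1|\le2C_1\rho^2$ on $[0,s_1]$, with $C_1$ to be chosen. On this interval,
$$|A_1\tilde A_1|\le4C_1^2\rho\,\delta,\qquad s^{-1}|\tilde A_1(s)|\le\min(Cs,\,2C_1\rho^2/s)\le(2CC_1)^{1/2}\rho.$$
If $\rho$ is small in terms of $C_1$, then (14) and Gronwall's inequality give $B\le C_2\delta$ on $[0,s_1]$. The constant $C_2$ does not depend on $C_1$. For $0<y\le s\le s_1$ and $j=0,1$, integration by parts gives
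$$|A_j(s)-A_j(y)|=\Big|\int_y^sx^{j-2}\,dA_2(x)\Big|\le2C_2\delta\,y^{j-2}. \tag{15}$$
The same holds for $\tilde A_j$. Use (15) with $y=\rho$ when $s\ge\rho$, and the bound $O(s^2)$ when $s\le\rho$. We obtain $|A_1|,|\tilde A_1|\le(C+2C_2)\rho^2$ on $[0,s_1]$.

With $C_1=C+2C_2$, this improves the assumed bound by a factor of two. By continuity, the bounds hold on all of $[0,L_*]$. In particular,
$$A_2=O(\rho^3),\qquad A_1=O(\rho^2),\qquad A_0=O(\rho).$$
Put $\tau=A_1(d_0)$. By (15), $A_1(s)=\tau+O(\delta)$ for $s\ge d_0$.

*Step 4: the index and the link.* Since $\gamma\ge3$, we can write $M(s-x)=M(s)-xM'(s)+x^2R(s,x)$, with $R$ and $\partial_xR$ bounded. Insert this in (12), and integrate the last term by parts. Both $\tau A_0$ and $\tau^2$ are $O(\delta)$, so for $s\in[d_0,L_*]$,
$$\tilde M(s)=\{1+A_0(s)\}M(s)-A_1(s)M'(s)+O(\delta)=\{1+A_0(s)\}M(s-\tau)+O(\delta).$$

By (C1) and (C2), $\psi(J)\subset[2d_0,L-2d_0]$. Divide the last display by its $(0,0)$ entry. For $s\in\psi(J)$, the conditional mean and covariance of $\tilde\zeta$ given $\tilde S=s+\tau$ are then within $O(\delta)$ of those of $\zeta$ given $S=s$.

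The first covariance annihilates $\tilde\alpha$. Hence $\|\Sigma_J\tilde\alpha\|\lesssim\delta$, and (C2) gives $\tilde\alpha=\pm\alpha+O(\delta)$. The conditional means now give
$$\tilde g\{\psi(u)+\tau\}=\pm u+O(\delta),\qquad u\in J.$$
The left side is increasing in $u$, so the sign is positive when $\delta$ is small. Applying the Lipschitz function $\tilde\psi$ gives $\tilde\psi(u)=\psi(u)+\tau+O(\delta)$ on $J$. ∎

### S3.5. Proof of Theorem 4.

The distributional derivatives of $\tilde M$ and $\tilde\nu$ are measures of uniformly bounded total variation. Moving the derivative in (5) onto them shows that replacing $\widehat H$ by $H$ changes the criterion by $O(\xi_n)$, uniformly over $\Theta$. By (4), the resulting criterion is zero at $\theta$.

Let $D$ correspond to the pair $(\theta,\widehat\theta)$. On the event of Lemma 4, we thus have
$$\|\mathcal K_h*f*D\|_\infty\lesssim\{\log n/(nh)\}^{1/2},\qquad h\in\mathcal H. \tag{16}$$

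(a) By (C3), $\int|y|\,\|\mathcal K*f*D(y)\|\,dy$ is bounded. Use (16) with $h=1$ for $|y|\le n^{1/4}$, and this moment bound elsewhere. We get $\|\mathcal K*f*D\|_1\lesssim n^{-1/5}$. For $|\omega|\le\omega_0=1/(2C_0)$ we have $|\mathcal Ff(\omega)|\ge1/2$, and hence $\|\mathcal FD(\omega)\|\lesssim n^{-1/5}$.

Since $D$ is bounded and supported in $[0,2C_0]$, the Taylor polynomial of $\mathcal FD$ of degree $k-1$ has error $O\{(2eC_0|\omega|/k)^k\}$. By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $k$ that is bounded by one on $[-\omega_0,\omega_0]$ is bounded by $(2\Omega/\omega_0)^k$ on $[-\Omega,\Omega]$, for $\Omega\ge\omega_0$. Therefore
$$\sup_{|\omega|\le\Omega}\|\mathcal FD(\omega)\|\lesssim n^{-1/5}(2\Omega/\omega_0)^k+(4eC_0\Omega/k)^k.$$
Take $k=\lfloor\log n/(10\log\log n)\rfloor$, $\Omega=k/(4e^2C_0)$ and $h=2/\Omega$. Fourier inversion gives
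$$\|\mathcal K_h*D\|_\infty\lesssim\Omega(n^{-1/10}+e^{-k})=o(h^\gamma).$$
Lemma 3 and Theorem 3 now give $d(\widehat\theta,\theta)\lesssim h^\gamma\asymp r_{n,\infty}$.

(b) A translation of $f$ does not affect (16). Define $G_h$ by $\mathcal FG_h=\mathcal F\mathcal K_{2h}/\mathcal Ff$. Then $\mathcal K_{2h}*D=G_h*\mathcal K_h*f*D$. The Cauchy–Schwarz inequality, Plancherel's theorem and (C4) give
$$\|G_h\|_1\lesssim\{\|\mathcal FG_h\|_2\,\|(\mathcal FG_h)'\|_2\}^{1/2}\lesssim h^{-b}.$$
By (16), Lemma 3 and Theorem 3,
$$d(\widehat\theta,\theta)\lesssim h^\gamma+h^{-b}\{\log n/(nh)\}^{1/2}.$$
Choose $h\in\mathcal H$ of order $(\log n/n)^{1/(2\gamma+2b+1)}$. ∎

### S3.6. Proof of Theorem 5.

An affine change of the index affects only constants, so take $J=[-1/2,1/2]$. After shifting the response by one, let $S$ be uniform on $[-1,1]$. If $\sigma>0$, let $\alpha_0$ be any unit vector. Set
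$$U=g(S),\qquad\zeta=U\alpha_0+Z,\qquad\mathbf X^*=\sum_k\zeta_k\boldsymbol\phi_k,$$
where $Z\sim N(0,\mathbf I-\alpha_0\alpha_0^{\mathrm T})$ is independent of $S$. For large $C_0$, conditions (C1)–(C3) hold whenever $g$ is close enough to the identity in $C^\gamma$.

Given $U$ and the times, the stacked measurements are normal with mean $U\mathbf B\alpha_0$ and covariance $\mathbf B(\mathbf I-\alpha_0\alpha_0^{\mathrm T})\mathbf B^{\mathrm T}+\sigma^2\mathbf I$. Under either design assumption, this covariance dominates $\sigma_0^2\mathbf B\alpha_0\alpha_0^{\mathrm T}\mathbf B^{\mathrm T}$ for a fixed $\sigma_0>0$. The data can therefore be generated, without knowledge of $g$, from
$$Y=S+\varepsilon,\qquad W=g(S)+\sigma_0Z_0,$$
where $Z_0$ is an independent standard normal variable. It suffices to prove the bounds for $n$ copies of $(Y,W)$.

*Normal errors.* Write $s=\cos\vartheta$ with $\vartheta\in[0,\pi]$, and put
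$$g_\pm(s)=s\pm ck^{-\gamma}\sin^{2\gamma+1}\vartheta\,\cos k\vartheta.$$
For $j\le\gamma$, the $j$th derivative of $\sin^{2\gamma+1}\vartheta\cos k\vartheta$ with respect to $s$ is $O(k^j\sin^{2\gamma+1-2j}\vartheta)$. Both functions are thus admissible for small $c$. Their inverses agree at the zeros of the perturbation and differ by order $k^{-\gamma}$ between those zeros. Hence $d_J(\psi_+,\psi_-)\gtrsim k^{-\gamma}$.

The difference $\Delta m_{ij}=E\{S^ig_+(S)^j\}-E\{S^ig_-(S)^j\}$ is a linear combination, over odd $l\le j$, of
$$\int_0^\pi\cos^{i+j-l}\vartheta\ \sin^{l(2\gamma+1)+1}\vartheta\ \cos^lk\vartheta\,d\vartheta.$$
The power of the sine is even. The first two factors therefore form a cosine polynomial of degree at most $(2\gamma+1)(i+j)+1$. The last factor contains only frequencies of at least $k$. Hence $\Delta m_{ij}=0$ for $i+j\le q=\lfloor(k-2)/(2\gamma+1)\rfloor$.

Let $P_\pm$ be the laws of $(Y,W/\sigma_0)$. Expanding their densities in Hermite polynomials and applying the Cauchy–Schwarz inequality gives
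$$\|P_+-P_-\|_1^2\le\sum_{i,j}\frac{(\Delta m_{ij})^2}{\sigma_0^{2j}\,i!\,j!}\lesssim\sum_{r>q}\frac{C^r}{r!}\le(C'/q)^q.$$
This is $o(n^{-2})$ when $k$ is a large multiple of $\log n/\log\log n$. The total variation distance between the two samples then tends to zero, and the two-point testing bound proves the claim.

*Gamma errors.* Let $\ell=\lceil b\rceil$, and define the Thue–Morse signs $\epsilon_i$ by
$$\sum_{i<2^\ell}\epsilon_ix^i=\prod_{j<\ell}(1-x^{2^j}).$$
Take a nonzero $\chi_0\in C_c^\infty(0,1)$ and put $\chi=\sum_i\epsilon_i\chi_0(\cdot-i)$. Choose $R\asymp1/h$ disjoint intervals $[s_j,s_j+2^\ell h]$ in $[-1/4,1/4]$. Let
$$g_0(s)=s+ch^\gamma\sum_{j=1}^R\chi\{(s-s_j)/h\},$$
and obtain $g_j$ by reversing the sign of the $j$th term. These functions are admissible for small $c$. Their inverses are pairwise separated by a constant multiple of $h^\gamma$ in $d_J$.

Let $\varphi$ be the $N(0,\sigma_0^2)$ density, and let $F_j(s,w)$ be the density of $(S,W)$ under $g_j$ minus that under $g_0$. It vanishes for $s$ outside the $j$th interval. At $s=s_j+h(i+x)$, with $0<x<1$, it equals $\epsilon_iG(s,x,w)$, where
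$$G(s,x,w)=\tfrac12\big[\varphi\{w-s+ch^\gamma\chi_0(x)\}-\varphi\{w-s-ch^\gamma\chi_0(x)\}\big].$$
With $x$ held fixed, $G$ and its first $\ell$ derivatives in $s$ are $O\{h^\gamma V(w)\}$, where $V(w)=\varphi(w)e^{C|w|}$.

Summation against the signs $\epsilon_i$ is an $\ell$-fold finite difference with steps $O(h)$. Thus, for $z=3/4+\mathrm i\omega$,
$$\Big|\int e^{zs}F_j(s,w)\,ds\Big|\lesssim h^{\gamma+1}(h|z|)^\ell V(w).$$
We also have
$$\int e^{3s/2}F_j(s,w)^2\,ds\lesssim h^{2\gamma+1}V(w)^2,\qquad|Ee^{z\varepsilon}|=|1-z|^{-b}.$$
Apply Plancherel's theorem, using the first bound for $|\omega|\le1/h$ and the $L^2$ bound for $|\omega|>1/h$. With convolution in the first variable,
$$\int e^{3y/2}(F_j*f)(y,w)^2\,dy\lesssim h^{2\gamma+2b+1}V(w)^2.$$

The function $F_j*f$ vanishes for $y<-1/4$. For $y\ge-1/4$, the contribution of $S\in[-1,-1/2]$ shows that the density of $(Y,W)$ under $g_0$ is at least a constant times $e^{-y}\varphi(w)e^{-C|w|}$. The laws $P_j$ of $(Y,W)$ therefore satisfy
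$$\mathrm{KL}(P_j,P_0)\le\chi^2(P_j,P_0)\lesssim h^{2\gamma+2b+1}.$$

Take $h$ to be a small multiple of $(\log n/n)^{1/(2\gamma+2b+1)}$. Then $\mathrm{KL}(P_j^{\otimes n},P_0^{\otimes n})\le\frac1{10}\log R$ for every $j$. Under this bound, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the pairwise separation, under some hypothesis, with probability bounded away from zero. The separation is of order $h^\gamma\asymp r_{n,b}$. ∎

## REFERENCES

Chen, D., Hall, P., and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Stat.*, 39:1720–1747.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Stat.*, 21:1900–1925.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Stat.*, 50:303–323.

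Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76:195–216.

Jiang, C.-R., Yu, W., and Wang, J.-L. (2014). Inverse regression for longitudinal data. *Ann. Stat.*, 42:563–591.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Am. Stat. Assoc.*, 86:316–327.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Stat.*, 17:722–740.

Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Stat.*, 16:63–76.

Radchenko, P., Qiao, X., and James, G. M. (2015). Index models for sparsely sampled functional data. *J. Am. Stat. Assoc.*, 110:824–836.

Schennach, S. M. (2004). Nonparametric regression in the presence of measurement error. *Econometric Theory*, 20:1046–1093.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Am. Stat. Assoc.*, 108:177–186.

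Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proc. London Math. Soc.*, 25:283–302.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wen, S., Liu, L., Liu, J., Li, Y., and Lin, H. (2025). Factor-assisted learning of ultrahigh-dimensional covariates with distributed functional and scalar mixtures with applications to the Avon Longitudinal Study of Parents and Children. Manuscript submitted to *Ann. Appl. Stat.*

Whitney, H. (1943). Differentiable even functions. *Duke Math. J.*, 10:159–160.

Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.*, 43:2982–2993.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. *arXiv:2608.25468*.

Yao, F., Lei, E., and Wu, Y. (2015). Effective dimension reduction for sparse functional data. *Biometrika*, 102:421–437.

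Yao, F., Müller, H.-G., and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *Ann. Stat.*, 33:2873–2903.
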